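# Sparse Estimation for General Model Structures: A Cryptographic Barrier and a Tractable Scalar Case

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask whether a polynomial-time estimator can exploit sparsity in a general linear time invariant model structure. If pseudorandom functions of logarithmic depth exist, the answer is negative, already for a globally identifiable lossless lattice filter with white input and white noise. Let $s=\lceil n^\varepsilon\rceil$ of its $n$ parameters be non-zero, and let the number of samples $N$ be at most polynomial in $n$. Exhaustive search has mean square error $O(s\ln(nN)/N)$. Every polynomial-time estimator has worst-case mean square error $\Omega(\min\{1,n/(sN)\})$, within a factor $O(s)$ of an estimator that ignores sparsity. Under subexponential security, $s$ can be polylogarithmic. The lower bound extends to multivariable Output-Error, ARMAX and Box-Jenkins models. For the scalar versions of these models we prove a positive result. With white Gaussian input, independent Gaussian noise, bounded gain and a denominator of dynamic range $\kappa$, one convex program estimates the transfer function to any fixed accuracy from $\mathrm{poly}(s,\kappa)\ln n$ output samples, without identifiability.**

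## I. Introduction

The main attraction of a sparse model is that its accuracy should depend on the number $s$ of non-zero parameters, and only weakly on the number $n$ of candidates. Comparing all subsets achieves this at a combinatorial cost. For well conditioned linear regressions, including FIR and autoregressive models, $\ell_1$ methods achieve it in polynomial time [2]–[4].

Rojas, Wahlberg and Hjalmarsson [1] proposed a procedure for general model structures; see also [5]. It computes an efficient estimate of all $n$ parameters, minimizes a weighted $\ell_1$ norm over a confidence ellipsoid, and refits. For a fixed, globally identifiable model it has the Oracle property as $N\to\infty$. Since it starts from an accurate dense estimate, it leaves a basic question open: *can a tractable method obtain the benefit of sparsity for a general model structure, without first paying for the dense model?*

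Existing methods for rational models typically pass through a long auxiliary regression [6], [7]. Finite-sample guarantees for such methods rely on approximate sparsity of that regression or on eigenvalue conditions. Known hardness results for sparse regression concern badly conditioned or underdetermined designs [8]–[10]. The gap between statistical and computational limits in sparse principal component analysis is quadratic [11]. A cascade of FIR sections can encode tensor principal component analysis [12], whose conjectured gap stops at the square root of the number of taps.

This paper has two main results.

1. Under a standard cryptographic assumption, sparsity can be almost useless to every polynomial-time estimator (Theorem 3.1). This happens for a classical lattice filter that is stable and globally identifiable, as required in [1]. The estimator may return any model and may design its own input. With white input, the bound also holds for multivariable Output-Error, ARMAX and Box-Jenkins models.
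2. For the scalar versions of these three structures, with white Gaussian input, bounded gain and a denominator of moderate dynamic range, the dense step can be avoided (Theorem 3.2). No identifiability, restricted eigenvalue or positive realness condition is needed.

To our knowledge, no computational gap of nearly the full model dimension was known for linear system identification. The phenomenon differs from the non-uniformity of the Oracle property [13], because here a slow estimator is uniformly accurate.

Several ingredients come from other areas. Cryptographic limits on learning, including attribute-efficient learning, appear in [14], [15]. We use Barrington's commutator construction [16], whose $2\times2$ unitary form is in [17], and the lattice factorization of [18], which is also used in quantum signal processing [19]. Masking the regions where a continuous model fails to be Boolean is an idea from neural network lower bounds [20], [21]. The convex program combines the two-sided denominator of [22] with an errors-in-variables constraint as in [23]. The new steps are a lossless, masked encoding of a pseudorandom function in a frequency response, and an error bound that replaces identifiability by the commutativity of scalar filters.

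Section II introduces the models and the method. Section III states the results, Section IV gives an example, and Section V concludes. The proofs are in the Appendices.

*Notation*

We write $z=q^{-1}$ for the unit delay, with $z=e^{-i\omega}$ on the unit circle. Measure and integrals on the circle are normalized to total mass one. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L^2$ and supremum norms there, and $|\cdot|_1$ is the $\ell_1$ norm of the coefficients. For a matrix, $\|\cdot\|$ is the operator norm. The first unit vector is $e_1$, and

$$
R(\beta)=\begin{bmatrix}\cos\beta&-\sin\beta\\ \sin\beta&\cos\beta\end{bmatrix},\qquad
\Lambda(z)=\begin{bmatrix}1&0\\0&z\end{bmatrix},\qquad
Z(\phi)=\begin{bmatrix}e^{i\phi}&0\\0&e^{-i\phi}\end{bmatrix}.
$$

## II. Problem Statement

The data are generated by

$$
y_t=G(q)u_t+v_t,\qquad t=1,\dots,N, \tag{1}
$$

where $G=\sum_{j\ge0}g_jz^j$. The scalar input is also known before $t=1$, as far back as needed, so $N$ counts output samples and may be smaller than $n$. Unless stated otherwise, $u$ is Gaussian white noise of unit variance. The noise $v$ is stationary, zero-mean Gaussian and independent of $u$. The loss is $\|\hat G-G\|^2$. The empirical impulse response is

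$$
c_j=\frac1N\sum_{t=1}^Ny_tu_{t-j}\quad(j\ge0),\qquad c_j=0\quad(j<0).
$$

### A. Model structures

Throughout, $2\le s\le n$.

*Lattice models.* Following [18], let

$$
\begin{bmatrix}P_\theta(z)\\Q_\theta(z)\end{bmatrix}
=R(\theta_n)\Lambda(z)R(\theta_{n-1})\cdots\Lambda(z)R(\theta_1)e_1,
\qquad G_\theta=P_\theta(z^2)+zQ_\theta(z^2), \tag{2}
$$

with $|\theta_n|<\pi$ and $|\theta_j|<\pi/2$ for $j<n$. The class $\mathcal L(n,s)$ consists of these models with at most $s$ non-zero angles, and with $v$ white of unit variance.

Each $G_\theta$ has $2n$ taps. Since all factors in (2) are unitary on the circle,

$$
\|G_\theta\|=1,\qquad \|G_\theta\|_\infty\le\sqrt2,\qquad \|G_\theta-G_{\theta'}\|\le|\theta-\theta'|_1. \tag{3}
$$

At $z=0$, the vector in (2) is a positive multiple of $(\cos\theta_n,\sin\theta_n)^T$. This determines $\theta_n$, after which the last section can be removed and the argument repeated. Thus $\theta$ is a smooth function of the taps. The structure is globally identifiable, and its information matrix is non-singular.

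*Multivariable Output-Error models.* The class $\mathcal M(n,s)$ consists of the systems $G=F^{-1}B$ with one input and at most $s$ outputs such that:

- $F$ is a unit lower triangular polynomial matrix with $F(0)=I$;
- $F-I$ and $B$ have degree at most $n$ and at most $s$ non-zero coefficients in total, each bounded by 2 in magnitude;
- $\|G\|_\infty\le1$, and $v$ is white with identity covariance.

These are also Box-Jenkins models, and ARMAX models through $Fy=Bu+Fv$.

*Scalar black-box models.* The class $\mathcal S(n,s)$ consists of the systems $G=B/F$ with $\|G\|_\infty\le1$, where $B$ and $F$ are real polynomials of degree at most $n$ with at most $s$ terms each, and $F$ has no zeros in $|z|\le1$. The noise spectrum is arbitrary but bounded by a known $\sigma^2$. This covers the plant part of scalar Output-Error, ARMAX and Box-Jenkins models. For $\kappa\ge1$, define

$$
\mu(\kappa)=\text{measure of }\{\omega:|F(e^{-i\omega})|<\|F\|_\infty/\kappa\}.
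$$

In particular, $\mu(\kappa)=0$ if $\max|F|/\min|F|\le\kappa$ on the circle.

*Remark 2.1:* A generous lag bound destroys identifiability in $\mathcal S(n,s)$. Multiplying $B$ and $F$ by $1+\epsilon z^j$ does not change $G$. The information matrix then has a null vector with at most $2s$ non-zero entries, so its sparse eigenvalues of that order vanish.

### B. Computational assumption

A *polynomial-time estimator* is a randomized algorithm that reads the data to polynomially many bits and runs in time polynomial in $n$ and $N$. It may return any model whose impulse response coefficients can be computed in polynomial time.

*Assumption 2.1:* For each $\lambda$ there is a keyed family of functions $f_K:\{0,1\}^\lambda\to\{0,1\}$, each computed by an AND/NOT formula of depth $O(\log\lambda)$, with the following property. For large $\lambda$, no oracle circuit of size polynomial in $\lambda$ distinguishes $f_K$, with a random key, from a uniformly random function with advantage $1/10$.

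The *strong form* requires the same for circuits of size $2^{\lambda^\gamma}$, for some $\gamma\in(0,1)$. Naor and Reingold [24] construct such families from the decisional Diffie-Hellman assumption, and also from the hardness of factoring. Subexponential hardness gives the strong form. Some assumption is unavoidable, since the exhaustive search below could be carried out in polynomial time if $\mathrm P=\mathrm{NP}$.

### C. A method for scalar black-box models

For a failure probability $\delta\in(0,1)$, set $\tau=4\sqrt{(1+\sigma^2)\ln(8n/\delta)/N}$.

1) Compute $c_0,\dots,c_{3n}$.

2) Let $W$ and $V$ range over real Laurent polynomials with lags in $[-n,n]$, with $W_j=W_{-j}$. Minimize, to within $\tau$, the convex function

$$
J(W,V)=\int(1-W)_+^2+\tau\,\ell(W,V)^3, \tag{4}
$$

$$
\ell(W,V)=\max\Big\{|W|_1,\ |V|_1,\ \tau^{-1}\max_{-n\le j\le2n}|(W*c-V)_j|\Big\}.
$$

3) At each frequency, let $\hat G$ be the projection of $\hat V/\max\{\hat W,1\}$ onto the unit disc.

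The pair $(W,V)$ stands in for $(|F|^2,\bar FB)$, but the method does not have to recover that pair. Neither $s$ nor $\kappa$ is an input. Keeping only the causal part of $\hat G$ cannot increase the error.

## III. Theoretical Analysis

### A. Benchmarks

The first result records what is possible with and without a search over sparsity patterns.

*Proposition 3.1:* Exhaustive search has mean square error $O(s\ln(nN)/N)$ uniformly on $\mathcal L(n,s)$, and $O(s(s+\ln(nN))/N)$ uniformly on $\mathcal M(n,s)$. The dense estimate $(c_0,\dots,c_{2n-1})$ has mean square error at most $12n/N$ for every lattice model.

### B. The barrier

*Theorem 3.1 (Lattice models):* Suppose that either

- Assumption 2.1 holds and $s=\lceil n^\varepsilon\rceil$, with $0<\varepsilon<1$ fixed, or
- its strong form holds and $s=\lceil(\ln n)^C\rceil$, with $C$ a sufficiently large constant.

Fix $a\ge1$ and a polynomial-time estimator. The input may be white, or it may be chosen by the estimator, with feedback, subject to $\sum_tu_t^2\le N+2n$. Then the following hold for all large $n$ and all $N\le n^a$.

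(a) There is a system in $\mathcal L(n,s)$ for which

$$
\Pr\Big\{\|\hat G-G\|^2>\frac1{100}\min\Big\{1,\frac n{sN}\Big\}\Big\}\ge\frac12 .
$$

(b) If the estimator returns a vector of angles $\hat\theta$, there is a system in $\mathcal L(n,s)$ for which, with probability at least $1/2$, either $\hat\theta$ has more than $n/s$ non-zero entries or $\|G_{\hat\theta}-G\|>1/10$.

Under the strong form, part (a) and Proposition 3.1 determine the best polynomial-time risk up to logarithmic factors. It is $\min\{1,n/N\}$, whereas exhaustive search achieves $\mathrm{polylog}(n)/N$.

Part (b) concerns model selection. The Oracle property promises an estimate that is eventually both sparse and accurate. No polynomial-time estimator can deliver this uniformly at any polynomial sample size, even if it may keep $n/s$ parameters.

### C. Multivariable models

*Corollary 3.1:* Take the assumption and $s$ as in Theorem 3.1, with white input. For all large $n$ and all $N\le n^a$, every polynomial-time estimator has worst-case mean square error at least $c\min\{1,n/(sN)\}$ on $\mathcal M(2n,5s)$, where $c>0$ is an absolute constant.

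### D. Scalar black-box models

*Theorem 3.2:* The method of Section II-C runs in polynomial time. For every system in $\mathcal S(n,s)$, with probability at least $1-\delta$,

$$
\|\hat G-G\|^2\le14\inf_{\kappa\ge1}\big\{\mu(\kappa)+s^3\kappa^6\tau\big\}. \tag{5}
$$

In particular, if $\max|F|/\min|F|\le\kappa$ on the circle, then $\|\hat G-G\|\le\epsilon$ with

$$
N=O\big((1+\sigma^2)\,s^6\kappa^{12}\epsilon^{-4}\ln(n/\delta)\big).
$$

*Remark 3.1:* The Turán-Nazarov inequality [25] gives $\mu(\kappa)=O(\kappa^{-1/(s-1)})$. For fixed $s$, the method is therefore uniformly consistent on all of $\mathcal S(n,s)$ when $\ln n/N\to0$, however close the poles are to the unit circle.

*Remark 3.2:* Theorem 3.2 estimates the transfer function. It does not recover the sparsity pattern or the noise model. For fixed $\kappa$, its bound on the squared error decays as $N^{-1/2}$, and we do not prove the parametric rate $N^{-1}$.

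## IV. Example

The following analytical example shows that Theorem 3.2 cannot be obtained by fitting a sparse FIR approximation.

For an integer $D$, let $n_i=(D+1)^{i-1}$ for $1\le i\le D$, and $n_0=(D+1)^D$. With $H=R(\pi/4)$, put

$$
P=e_1^TH\Lambda(z^{n_D})H\cdots\Lambda(z^{n_1})He_1,\qquad G=\frac{1/2}{1-z^{n_0}P/2}.
$$

The polynomial $P$ has $2^D$ terms, $\|P\|_\infty\le1$ and $\|P\|^2=1/2$. Hence $G\in\mathcal S(n,s)$ with $n=2n_0$, $s=2^D+1=n^{o(1)}$ and $\mu(3)=0$.

The taps of $G$ at lags in $[Dn_0,(D+1)n_0)$ are the coefficients of $2^{-D-1}P^D$. Jensen's inequality gives $\|P^D\|^2\ge2^{-D}$. Each coefficient of $P^D$ is a product of $D+1$ entries of the $D$th symmetric power of $H$, written in its orthonormal monomial basis. These entries are uniformly $O(D^{-1/4})$ [26], so each squared coefficient is at most $n^{-1/2+o(1)}$.

Consequently, for fixed $\varepsilon>0$ and large $D$, every FIR model with at most $n^{1/2-\varepsilon}$ non-zero taps has squared error at least $8^{-D-1}\ge s^{-3}/8$. A method that returns at most $N$ taps needs more than $n^{1/2-\varepsilon}$ samples to improve on this error. By Theorem 3.2, the program (4) needs $O(s^{12}\ln n)=n^{o(1)}$ samples.

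## V. Conclusions

Under Assumption 2.1, no polynomial-time method attains sparse rates for general model structures. For lattice models, dense estimation is nearly optimal among tractable methods, and the same lower bound holds for multivariable black-box models. Scalar black-box models with moderately conditioned denominators can instead be estimated from a number of samples logarithmic in the maximal lag. We leave open whether, in that case, the parametric rate is attainable in polynomial time, and whether the dependence on $\kappa$ can be removed.

## Appendix A: Proof of Proposition 3.1

*Lemma A.1:* Suppose that the spectrum of $y$ has norm at most $a_0^2$. For a finite impulse response $d$ and $x>0$, with probability at least $1-2e^{-x}$,

$$
|\langle d,c-g\rangle|\le2a_0\big(\|d\|\sqrt{x/N}+\|d\|_\infty\,x/N\big).
$$

Moreover, the variance of $\langle d,c\rangle$ is at most $2a_0^2\|d\|^2/N$.

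*Proof:* We have $\langle d,c\rangle=N^{-1}\sum_ty_t^T(d*u)_t$, with mean $\langle d,g\rangle$. Write the two stacked Gaussian vectors as $A_1\xi$ and $A_2\xi$, with $\xi$ standard Gaussian. Then $\|A_1\|\le a_0$, $\|A_2\|\le\|d\|_\infty$ and $\|A_2\|_F=\sqrt N\|d\|$.

For symmetric $M$, the form $\xi^TM\xi$ has variance $2\|M\|_F^2$. It deviates from its mean by more than $2\|M\|_F\sqrt x+2\|M\|x$ with probability at most $2e^{-x}$ [27]. Apply these facts to the symmetric part of $A_1^TA_2/N$. ∎

The bound for the dense estimate follows with $a_0^2=3$.

For exhaustive search, take an $N^{-1/2}$-net $\mathcal N$ inside the class, and minimize $\|h\|^2-2\langle h,c\rangle$ over $h\in\mathcal N$. If $g'$ is the net point nearest to $g$, the minimizer $\hat g$ satisfies

$$
\|\hat g-g\|^2\le1/N+2\langle\hat g-g',c-g\rangle .
$$

Lemma A.1 and a union bound give $\|\hat g-g\|^2=O(x/N)$ with probability at least $1-2|\mathcal N|e^{-x}$, for $x\ge1$. Integration gives a mean square error of $O((1+\ln|\mathcal N|)/N)$.

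For $\mathcal L(n,s)$, (3) yields $\ln|\mathcal N|=O(s\ln(nN))$. In $\mathcal M(n,s)$, the response is a sum over paths of an acyclic graph, and each path uses a different subset of the $s$ coefficients. Its derivative with respect to any coefficient thus has norm at most $3^s$. This yields $\ln|\mathcal N|=O(s^2+s\ln(nN))$. ∎

## Appendix B: Pseudorandom Lattice Filters

A *word* is a finite product of constant rotations $R(\beta)$ and factors $Z(m\omega/2)$, with $m\in\mathbb Z$. Its *length* is the number of factors, and its *delay* is $\sum|m|$. A word takes values in $SU(2)$ and satisfies $U(-\omega)=\overline{U(\omega)}$.

Products and inverses of words are words. The substitution $\omega\mapsto2^i\omega$ preserves the length and multiplies the delay by $2^i$. We repeatedly use the fact that approximation errors add in products of unitary matrices.

*Lemma B.1:* If $U$ has length $l$ and delay $d<n$, then $e^{-id\omega/2}U(\omega)e_1$ is a uniform limit of vectors (2) with at most $l+1$ non-zero angles.

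*Proof:* Make every $m$ non-negative using $Z(-\phi)=R(\pi/2)Z(\phi)R(-\pi/2)$, and merge adjacent rotations. At most $l+1$ rotations remain, counting one at the left end. Now substitute $Z(\omega/2)=e^{i\omega/2}\Lambda(z)$. Powers of $\Lambda$ are runs of zero angles, and further factors $\Lambda$ may be appended on the right because they fix $e_1$.

Since $R(\beta+\pi)=-R(\beta)$, all angles except the leftmost can be moved into $[-\pi/2,\pi/2]$, with the leftmost absorbing the sign. Perturb any angle that lies on the boundary of its range. ∎

*Lemma B.2 (Switch):* Let $\phi\in\mathbb R$ and $h,\eta\in(0,1/4]$. There is a word $S_{\phi,h}$, of length and delay $O(h^{-2}\ln(1/(h\eta)))$, that is

- within $\eta$ of $I$ when $\operatorname{dist}(\omega,\pi\mathbb Z)\le h$;
- within $\eta$ of $Z(\phi\operatorname{sgn}\sin\omega)$ when $\operatorname{dist}(\omega,\pi\mathbb Z)\ge2h$.

*Proof:* Let $\phi_0(\omega)=\phi\operatorname{sgn}\sin\omega$ where the distance exceeds $3h/2$, and $\phi_0=0$ elsewhere. Let $p_1$ be the convolution of $e^{i\phi_0}$ with the probability kernel proportional to $\cos^{2D}(\omega/2)$. Then $p_1$ has real coefficients, lags in $[-D,D]$, and $|p_1|\le1$.

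The kernel has mass at most $(2D+1)e^{-Dh^2/16}$ outside $[-h/2,h/2]$. This is at most $\eta^2/4$ for some $D$ of the stated order. On both sets in the lemma we then have $|p_1-e^{i\phi_0}|\le\eta^2/2$.

Spectral factorization gives $p_2$, with real coefficients and lags in $[-D,D]$, such that $|p_1|^2+|p_2|^2=1$. Let $S$ be the $SU(2)$ matrix with first column $(p_1,p_2)^T$. On the two sets,

$$
\|S-Z(\phi_0)\|^2=2-2\operatorname{Re}(p_1e^{-i\phi_0})\le\eta^2 .
$$

It remains to show that $S$ is a word. If a real polynomial vector $\sum_{j=0}^kv_jz^j$, with $k\ge1$, has unit length on the circle, then $v_0^Tv_k=0$. A rotation moves $v_0$ to the first axis and $v_k$ to the second. The vector therefore equals $R(\beta)\Lambda(z)$ times a unit polynomial vector of degree at most $k-1$.

Applying this $2D$ times to $z^D(p_1,p_2)^T$ gives a word of delay $2D$ with the same first column as $S$. A matrix in $SU(2)$ is determined by its first column. ∎

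For $f:\{0,1\}^b\to\{0,1\}$ and functions $\psi_x$ on the circle, write

$$
\Psi_f=\sum_{x\in\{0,1\}^b}(-1)^{f(x)}\psi_x .
$$

We regard $f_K$ as a function of $b\le\lambda$ bits by setting its other inputs to zero.

*Lemma B.3 (Encoding):* There is a constant $C_1$, depending only on the family $f_K$, with the following property. Fix $a$ and let $n$ be large. Suppose that $\lambda\ge\log_2n$, $4\lambda^{C_1}\le n$, $N\le n^a$ and $N^{-1/2}\le\alpha\le1$. Set

$$
b=\lfloor\log_2(n/(2\lambda^{C_1}))\rfloor,\qquad \epsilon_0=(nN)^{-2}.
$$

There are functions $P^\circ$ and $\psi_x$, with real Fourier coefficients and independent of the key, such that:

(i) the $\psi_x$ vanish outside disjoint sets of measure $2^{-b}$, they satisfy $|\psi_x|\le\alpha$, and $\sum_x\|\psi_x\|^2\ge\alpha^2/4$;

(ii) for every key $K$, some $\theta$ with at most $\lambda^{C_1}$ non-zero angles satisfies

$$
\|P_\theta-P^\circ\|^2+\|Q_\theta-\Psi_{f_K}\|^2\le\epsilon_0^2 .
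$$

*Proof:* By conjugate symmetry it suffices to work on $0<\omega<\pi$. The first $b$ binary digits of $\omega/\pi$ are, almost everywhere,

$$
x_i(\omega)=\tfrac12(1-\operatorname{sgn}\sin2^i\omega),\qquad 1\le i\le b .
$$

Let $h=1/(4(b+1))$, $\rho_i=\operatorname{dist}(2^i\omega,\pi\mathbb Z)$ and $\rho=\min_{0\le i\le b}\rho_i$. The set $\{\rho<2h\}$ has measure at most $(b+1)4h/\pi<1/2$.

All switches below have the same accuracy $\eta$. The symbol $\approx$ means an error of at most a constant times $\eta$ times the number of switches used.

*Step 1: computing the function away from the digit transitions.* On $\{\rho\ge h\}$,

$$
S_{\phi,h/2}(\omega)\approx Z(\phi),\qquad
S_{\phi,h/2}(\omega)\,S_{-\phi,h/2}(2^i\omega)\approx Z(2\phi)^{x_i}.
$$

Every $k\in SU(2)$ is a product $Z(\cdot)R(\cdot)Z(\cdot)$ and is conjugate to some $Z(2\phi)$. Hence both $k$ and $k^{x_i}$ are approximated on this set by words with a bounded number of switches.

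Every $k\in SU(2)$ is also a commutator $[k_1,k_2]=k_1k_2k_1^{-1}k_2^{-1}$, because $Z(2\phi)=[Z(\phi),R(\pi/2)]$. For Boolean functions $f$ and $f'$,

$$
k^{f\wedge f'}=[k_1^{f},k_2^{f'}],\qquad k^{\neg f}=k\,(k^{-1})^{f}.
$$

By induction, if $f$ has a formula of depth $\Delta$, then $k^f$ is a product of at most $4^\Delta$ factors, each a constant or a constant raised to some $x_i$. We obtain a word $A_K$, with $\lambda^{O(1)}$ switches, such that

$$
A_K\approx Z(\pi/2)^{f_K(x(\omega))}\quad\text{on }\{\rho\ge h\}. \tag{6}
$$

Elsewhere $A_K$ might reveal the key. The next two steps remove that information.

*Step 2: a mask independent of the key.* For each $0\le i\le b$ and $k\in SU(2)$, we construct a word that is $\approx I$ on $\{\rho_i\le h\}$ and $\approx k$ on $\{\rho\ge2h\}$.

Write $k=k_0R(2\beta)k_0^{-1}$. Let $E$ be a word approximating $k_0$ as in Step 1, and let $T=S_{\pi/2,h}(2^i\omega)$. Take

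$$
E\,T\,R(-\beta)\,T^{-1}R(\beta)\,E^{-1}.
$$

On $\{\rho_i\le h\}$ we have $T\approx I$, so this word is $\approx I$ whatever the value of $E$. On $\{\rho\ge2h\}$ it is $\approx k$, since conjugation by $Z(\pm\pi/2)$ reverses a rotation.

Combine these words for $i=0,\dots,b$ in a balanced tree of commutators, using exact inverse words. Choose the target values from the root downward, with $Z(\pi/2)$ at the root. If either argument of a unitary commutator is within $\eta'$ of $I$, then the commutator is within $2\eta'$ of $I$. The result is a word $M$, with $O(b^2)$ switches, such that

$$
M\approx I\ \text{ on }\{\rho\le h\},\qquad M\approx Z(\pi/2)\ \text{ on }\{\rho\ge2h\}.
$$

Define $M_\alpha=MR(-\alpha/2)M^{-1}R(\alpha/2)$. Then $\|M_\alpha-I\|\le\alpha$ everywhere, and

$$
M_\alpha\approx I\ \text{ on }\{\rho\le h\},\qquad M_\alpha\approx R(\alpha)\ \text{ on }\{\rho\ge2h\}. \tag{7}
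$$

*Step 3: conjugating the mask.* Let $U_K=A_KM_\alpha A_K^{-1}$, and write $M_\alpha e_1=(m_1,m_2)^T$. We claim that, on the whole interval,

$$
U_Ke_1\approx\big(m_1,\ (-1)^{f_K(x(\omega))}m_2\big)^T. \tag{8}
$$

On $\{\rho\ge h\}$ this follows from (6), because conjugation by $Z(\pi/2)$ changes the sign of the off-diagonal entries. On $\{\rho\le h\}$ both sides are $\approx e_1$ by (7).

*Step 4: sizes.* The word $U_K$ consists of at most $\lambda^{C_0}$ switches and rotations, for a constant $C_0$. Choose $\eta=\epsilon_0\lambda^{-C_0-1}$. The errors in (7) and (8) are then below $\epsilon_0/2$ for large $n$.

Before the substitutions $\omega\mapsto2^i\omega$, each switch has length and delay $O(\lambda^3)\le\lambda^4$. With $C_1=C_0+5$, the length of $U_K$ is at most $\lambda^{C_1}-3$, and its delay is at most $2^b\lambda^{C_1}\le n/2$.

This delay is even, since $A_K$ and $M$ each occur together with their inverses. Appending $Z(m\omega/2)Z(-m\omega/2)$ for a suitable $m$ makes it equal to $d=2\lfloor(n-1)/2\rfloor$ for every key. Set

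$$
P^\circ=e^{-id\omega/2}m_1,\qquad \psi_x=e^{-id\omega/2}m_2\,\mathbf 1\{x(|\omega|)=x\}.
$$

Lemma B.1 and (8) give (ii). Finally, $|m_2|\le\alpha$ everywhere, and $|m_2|\ge\sin\alpha-\epsilon_0\ge0.8\alpha$ on a set of measure at least $1/2$. This gives (i). ∎

## Appendix C: Proofs of the Lower Bounds

### A. Proof of Theorem 3.1

Set $\lambda=\lfloor s^{1/(2C_1+4)}\rfloor$. In the first case of the theorem, $n$ is polynomial in $\lambda$. In the second, take $C$ so large that $\lambda\ge(\log_2n)^{2/\gamma}$. In both cases the assumption excludes distinguishers of size polynomial in $n$.

Apply Lemma B.3 with $\alpha^2=\min\{1,n/(sN)\}$ for part (a), and with $\alpha=1$ for part (b). The resulting lattices belong to $\mathcal L(n,s)$. Since $2^b\ge n/(4\lambda^{C_1})$ and $\sqrt s\ge\lambda^{C_1+2}$,

$$
2^b\to\infty,\qquad n\ln n/\sqrt s=o(2^b). \tag{9}
$$

*The distinguisher.* Suppose that the relevant part of the theorem fails for infinitely many $n$, each with some $N\le n^a$. Let $\Pi$ be the orthogonal projection onto the lags $0,\dots,n-1$. Given an oracle for $f$, query all its $2^b\le n$ values and form

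$$
G_f=(\Pi P^\circ)(z^2)+z\,(\Pi\Psi_f)(z^2).
$$

Simulate the experiment with this system and run the estimator. Let $\hat Q=\sum_{j<n}\hat g_{2j+1}z^j$. Accept if

$$
\|\hat Q-\Psi_f\|\le0.11\alpha .
$$

For part (b), require also that $\hat\theta$ have at most $n/s$ non-zero entries.

This is a circuit of size polynomial in $n$. The vectors $\Pi P^\circ$ and $\Pi\psi_x$, and the number $\|\Psi_f\|^2=\sum_x\|\psi_x\|^2$, do not depend on $f$ and can be built into it. Polynomially many bits suffice to evaluate the test within $0.005\alpha$ and to simulate the rounded data within $o(1)$ in total variation.

*Pseudorandom oracle.* Let $f=f_K$, and take $\theta$ from Lemma B.3. Then $\|G_f-G_\theta\|\le\epsilon_0$, so $\|G_f-G_\theta\|_\infty\le\sqrt{2n}\,\epsilon_0$.

For either kind of input, the expected energy of the input samples affecting (1) is at most $N+2n$. By the chain rule, the Kullback-Leibler divergence between the two experiments is at most $n\epsilon_0^2(N+2n)=o(1)$.

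Under $G_\theta$, with probability greater than $1/2$, the estimator has error at most $\alpha/10$ and, in part (b), the required sparsity. Also $\|Q_\theta-\Psi_f\|\le\epsilon_0=o(\alpha)$. The distinguisher therefore accepts with probability at least $1/2-o(1)$.

*Random oracle.* We first show that, for every fixed $Q$,

$$
\Pr\nolimits_f\{\|Q-\Psi_f\|\le\alpha/8\}\le\exp(-2^b/72). \tag{10}
$$

Since $\alpha/2\le\|\Psi_f\|\le\alpha$, the event requires $\|Q\|\le9\alpha/8$ and $\langle Q,\Psi_f\rangle\ge3\alpha^2/16$. The $\psi_x$ are orthogonal, so

$$
\sum_x\langle Q,\psi_x\rangle^2\le\alpha^22^{-b}\|Q\|^2 .
$$

Hoeffding's inequality for the independent signs gives (10).

For part (b), (3) shows that the lattices with at most $n/s$ non-zero angles have a $0.01$-net of size $\exp(O(n\ln n/s))$. By (9), (10) and a union bound, the acceptance probability tends to zero.

For part (a), let $\mathcal I$ be the mutual information between $f$ and the data, including the estimator's random bits. Only $\Delta_f=z(\Pi\Psi_f)(z^2)$ depends on $f$. The Dirichlet kernel has $L^1$ norm $O(\ln n)$, so

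$$
\Gamma:=\max_f\|\Delta_f\|_\infty=O(\alpha\ln n).
$$

Given the past, a new input carries no information about $f$. A new output carries at most $\frac12\ln(1+\mathrm E(\Delta_fu)_t^2)$. The chain rule and concavity give

$$
\mathcal I\le\frac N2\ln\Big(1+\Gamma^2\,\frac{N+2n}N\Big).
$$

Recall that $\alpha^2N\le n/s$. If $N\ge n$, the inequality $\ln(1+x)\le x$ gives $\mathcal I=O(n\ln^2n/s)$. If $N<n$, the inequality $\ln(1+x)\le\sqrt x$ gives $\mathcal I=O(n\ln n/\sqrt s)$. In both cases $\mathcal I=o(2^b)$ by (9).

Fano's inequality and (10) now yield

$$
\Pr\{\|\hat Q-\Psi_f\|\le\alpha/8\}\le\frac{72(\mathcal I+\ln2)}{2^b}=o(1).
$$

In both parts the distinguishing advantage is at least $1/2-o(1)$, contradicting the assumption. ∎

### B. Proof of Corollary 3.1

Write the vector (2) of a system $G\in\mathcal L(n,s)$ as $\Lambda^{d_s}R(\beta_s)\cdots\Lambda^{d_1}R(\beta_1)e_1$, allowing trivial stages. Let $r=\lceil\log_2(nN)\rceil$ and $\zeta=2^{-r-1}$. Starting from $\xi_0=\zeta e_1u$, define

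$$
\xi_j=z\,\Lambda(z^2)^{d_j}R(\beta_j)\,\xi_{j-1}\quad(1\le j\le s),
$$

$$
w_0=z\,[\,1\ \ z\,]\,\xi_s,\qquad w_j=2z\,w_{j-1}\quad(1\le j\le r).
$$

Measure $\xi_1,\dots,\xi_s,w_0,\dots,w_r$ in independent white noise of unit variance. These equations have $2s+r+1$ outputs and at most $4s+r+2$ non-zero coefficients. Moreover,

$$
w_j=2^{j-r-1}z^{s+1+j}Gu ,
$$

and the squared gain is at most $s\zeta^2+2/3$. The system thus belongs to $\mathcal M(2n,5s)$ for large $n$.

We simulate $N$ samples of it from $N+r$ samples of the scalar lattice. First replace the measurements of the $\xi_j$ by pure noise. The resulting Kullback-Leibler divergence is $Ns\zeta^2/2=o(1)$.

Each value $(Gu)_t$ enters the remaining measurements through a known vector of gains $k_t$, with $\|k_t\|^2\le1/3$. Multiplying the scalar measurement $y_t$ by $k_t$, and adding independent Gaussian noise of covariance $I-k_tk_t^T$, gives exactly the required law. Input samples outside the scalar record are drawn independently.

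The last output has transfer function $z^{s+1+r}G/2$. A multivariable estimator therefore yields a scalar estimator with at most four times its squared error. Apply Theorem 3.1(a) with $N+r$ samples. For large $n$ we have $n/s\ge2r$, and hence

$$
\min\{1,n/(s(N+r))\}\ge\tfrac12\min\{1,n/(sN)\}.
$$

This proves the corollary. ∎

## Appendix D: Proof of Theorem 3.2

We may assume $\tau<1$, since the squared error never exceeds 4.

*Computation.* Since $J(0,0)=1$, minimizers satisfy $\ell\le\tau^{-1/3}$. On the corresponding bounded set of coefficients, $J$ can be evaluated to inverse polynomial accuracy by quadrature, because its integrand has a polynomial Lipschitz constant in $\omega$. The ellipsoid method therefore solves (4) to within $\tau$ in polynomial time.

*A comparison point.* Lemma A.1, with $x=\ln(8n/\delta)$, and a union bound show that

$$
|c_j-g_j|\le\tau,\qquad 0\le j\le3n, \tag{11}
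$$

with probability at least $1-\delta$. The rest of the argument is deterministic on this event.

Fix $\kappa\ge1$, and rescale $B$ and $F$ together so that $\|F\|_\infty=\kappa$. Put $L=s\kappa^2$. Both polynomials have at most $s$ terms and $L^2$ norm at most $\kappa$. Hence $|B|_1,|F|_1\le\sqrt L$.

The pair $W^*=|F|^2$, $V^*=\bar FB$ satisfies $W^*G=V^*$. By (11), $\ell(W^*,V^*)\le L$. Also $\int(1-W^*)_+^2\le\mu(\kappa)$. Writing $\hat\ell=\ell(\hat W,\hat V)$, we obtain

$$
\int(1-\hat W)_+^2+\tau\hat\ell^3\le\mu(\kappa)+2\tau L^3. \tag{12}
$$

*The residual.* Let $r=\hat WG-\hat V$. Its coefficients vanish below lag $-n$. By (11), they are bounded by $2\tau\hat\ell$ at lags in $[-n,2n]$.

Small coefficients alone would not give a small $L^2$ norm. However, scalar filters commute, so

$$
Fr=\hat WB-\hat VF .
$$

The right side has lags in $[-n,2n]$ and $\ell_1$ norm at most $2\hat\ell\sqrt L$. The left side shows that each of these coefficients is bounded by $2\tau\hat\ell\sqrt L$. Multiplying the two bounds gives

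$$
\|Fr\|^2\le4\tau\hat\ell^2L\le\tfrac43\tau\,(2\hat\ell^3+L^3). \tag{13}
$$

*The estimate.* Since $|G|\le1$, projection onto the unit disc cannot increase the error. Pointwise,

$$
|\hat G-G|\le\min\{2,\ |r|+(1-\hat W)_+\}.
$$

Use the first bound where $|F|<1$, a set of measure $\mu(\kappa)$. Elsewhere use the second bound and $|r|\le|Fr|$. Then (12) and (13) give

$$
\|\hat G-G\|^2\le4\mu(\kappa)+2\|Fr\|^2+2\int(1-\hat W)_+^2
\le\tfrac{28}3\,\mu(\kappa)+\tfrac{40}3\,\tau L^3 .
$$

Taking the infimum over $\kappa$ proves (5). ∎
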